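# Minimax-Optimal Frequency Estimation for Infinite Data Streams under Personalized $w$-Event Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du et al. recently introduced continual frequency estimation under local differential privacy (LDP) with user-specific windows and budgets. Their main utility theorem bounds the error in terms of cross-group shift and temporal staleness. It assumes a well-behaved publication pattern, contains the square root of a variance, and has no matching lower bound. We determine the minimax long-run mean squared error of this problem for arbitrary group sizes, windows, budgets, shift and staleness. Our bounds match up to a factor depending only on the domain size $d$, and up to an absolute constant when no group is too small. The lower bound covers all interactive mechanisms, and one mechanism attains the rate without knowing the shift or the staleness. Whenever the earlier mechanisms use recycling periods of at least two slots, the rate is at most a constant times the square of the earlier bound. We also determine the best rate of mechanisms that perturb only current values, a class that contains all population-division methods. It can be worse by a factor of order $(d/\epsilon^2)^{1/3}$.

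**Index Terms:** local differential privacy, $w$-event privacy, personalized privacy, minimax rate.

## I. Introduction

A service that monitors traffic or app usage needs the current histogram of its users' values at every time slot. Under $w$-event LDP [2], [3], each user randomizes her messages so that any $w$ consecutive values are protected with budget $\epsilon$. Du et al. [1] let every user choose her own pair $(w,\epsilon)$. Users with equal choices form a group, and different groups may hold different data. We ask how accurately the population histogram can be tracked in this model.

**Example 1.** A user with $\epsilon\le1$ records her value once every $w$ slots. If she perturbs $m$ records separately, their average carries noise of variance about $d/(m\epsilon^2)$. If she perturbs their count vector once, the noise variance is about $d/(m^2\epsilon^2)$. Both options satisfy $w$-event LDP, because a window contains only one record. Batching therefore helps when the population changes slowly.

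**Existing methods and limitations.** The mechanisms PLPD$^+$ and PLPA$^+$ of [1] sample users, collect perturbed current values, and fuse the group estimates. Theorem V.3 of [1] bounds the time-averaged error of PLPD$^+$ by
$$\sum_r\overline V_{\mathrm{pub},r}+\Xi^2+2\sqrt2\,\Xi\sqrt{S_{\mathrm{dis}}}+D,\qquad D\ge3\Big(d\sum_r\pi_r^2\overline V_{\mathrm{dis},r}\Big)^{1/2}.\tag{1}$$
Here $\Xi$ is the cross-group shift, $\pi_r$ are the group proportions, and $\overline V$ and $S_{\mathrm{dis}}$ are variance terms. The per-slot bound for PLPA$^+$ has the same form with additional staleness terms.

That theorem assumes evenly spread publications and unbiased reused estimates. Its term $\Xi^2$ does not shrink as the population grows, and $D$ has the order of a standard deviation. It does not say what error is achievable.

**Challenges.** First, each group needs its own averaging horizon, and the resulting biases accumulate across groups. Second, a lower bound must allow users to keep state and spend their budgets adaptively. By Example 1, information is not additive over windows.

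**Our approaches.** Personalized Local Batching (PLB) perturbs batches of records and applies a trend correction, which makes biases at different horizons nearly orthogonal. For the lower bound, we hide independent signals at different time scales in disjoint sets of users. Both arguments lead to the quantity
$$\lambda^*+\int_0^{\Xi^2}\big(N(\lambda)/n\big)^2\,d\lambda .$$
Informally, $N(\lambda)$ is the size of the largest set of users whose common histogram cannot be tracked to squared error $\lambda$. The level $\lambda^*$ is the largest at which this set contains all $n$ users.

**Contributions.**

- We prove that PLB attains this rate, with no assumption on publication patterns (Section IV).
- We give PLB$^+$, which attains it without knowing the shift or staleness (Section V).
- We prove a matching lower bound for all interactive mechanisms, and a separate tight bound for mechanisms that perturb only current values (Section VI).
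- We show that the rate is at most $4D^2/d$, give closed forms, and prove that population division is polynomially suboptimal (Section VII).

## II. Related Work

### A. Local Differential Privacy on Streaming Data

Kellaris et al. [2] introduced $w$-event privacy. Ren et al. [3] brought it to the local model and proposed population division, which [1] personalizes. R. Du et al. [4] publish individual numerical streams using error feedback and moving averages. Joseph et al. [5] protect the entire stream when the population changes only a few times. Without privacy, Mazzetto and Upfal [6] give minimax rates for one drifting distribution. We know of no earlier minimax characterization under $w$-event LDP, even for a single group.

### B. Personalized Differential Privacy

For static data, Aliakbarpour et al. [7] study heterogeneous LDP. Chaudhuri and Courtade [8] study correlation between data and privacy demands in the central model.

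The closest statistical work is by Cai, Chakraborty and Vuursteen [9], [10], who estimate one common function from servers with different budgets. The quadratic gain from summing before perturbing, inverse-variance pooling, and rate equations like the one for $\lambda^*$ all appear there. Our problem also has sliding windows, causal output, arbitrarily large budgets, and groups with different signals. The last feature produces the integral term.

We use several known tools:

- Sampling followed by one-sided geometric noise is due to Murakami et al. [11] in the shuffle model. We choose different parameters, in the spirit of optimized unary encoding [12].
- The trend correction is Tukey's twicing [13].
- The lower bound uses the van Trees method [14], which Barnes et al. [15] applied to interactive LDP.
- Tuning a restarted algorithm with Exp3 [16] follows Cheung et al. [17].

## III. Problem Settings

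Throughout, $C$ and $c_0$ are positive absolute constants, $\asymp$ means equality up to such constants, and $\|\cdot\|$ is the Euclidean norm.

### A. Data Streams

The user set $U$ has size $n$ and is split into groups $U_1,\dots,U_K$. Group $r$ has size $n_r$, proportion $\pi_r=n_r/n$, and public requirement $(w_r,\epsilon_r)$. A group parameter with a user index refers to that user's group.

User $i$ holds $x_{i,t}\in[d]$ at slot $t\ge1$, where $d\ge2$. Streams may be random. They are independent across users and of the mechanism's coins, and they may have any dependence over time. Let $p_{i,t}$ be the law of $x_{i,t}$, and put
$$f_t^{(r)}=\frac1{n_r}\sum_{i\in U_r}p_{i,t},\qquad f_t=\sum_r\pi_rf^{(r)}_t .$$
*Fixed data*, as in [1], are the special case of point masses. Then $f_t$ is the empirical histogram.

For a sequence of random vectors, define the seminorm $\|a\|_{\rm av}$ by
$$\|a\|_{\rm av}^2=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|a_t\|^2 .$$
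Sequences are extended by zero to $t\le0$, and $(La)_t=a_{t-1}$.

**Definition 1 (Stream class).** Let $\Xi\in[0,\sqrt2]$. Let $\Gamma$ be nondecreasing and subadditive on $\{0,1,\dots\}$, with $\Gamma(0)=0$. The class $\mathcal S(\Xi,\Gamma)$ consists of the streams such that, for all $r,s,k$,
$$\|f^{(r)}-f^{(s)}\|_{\rm av}\le\Xi,\qquad\|f^{(r)}-L^kf^{(r)}\|_{\rm av}\le\Gamma(k).$$
A stream is *slotwise* in the class if these bounds hold in Euclidean norm at every slot (with $t>k$ in the second).

Every stream lies in such a class. Its own profile $\max_r\max_{j\le k}\|f^{(r)}-L^jf^{(r)}\|_{\rm av}$ is an admissible $\Gamma$.

### B. Privacy Definitions

We allow arbitrary interaction. A user's message may depend on her values so far, her private state, and the public history. Let $Y$ be the transcript of the first $T$ slots, including the server's coins and outputs. As in any local protocol, its density has the product form
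$$P(y\mid x)=\prod_iP_i(y\mid x_i).\tag2$$

**Definition 2 ($(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP [1]).** A mechanism is $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP if, for every $T$ and $i$, we have $P(y\mid x)\le e^{\epsilon_i}P(y\mid x')$ whenever $x$ and $x'$ differ only in user $i$'s values within $w_i$ consecutive slots.

**Definition 3 (Snapshot mechanism).** A mechanism is a *snapshot* mechanism if each message depends only on the sender's current value, fresh coins, and the public history. Then each $P_i$ in (2) factorizes over slots.

All mechanisms in [1] and [3] are snapshot mechanisms. They remain so under any server-side post-processing.

### C. Problem Definition

The error of the output $\widehat f$ is $\mathrm{AMSE}=\|\widehat f-f\|_{\rm av}^2$, the long-run form of the objective in [1]. We seek
$$\mathcal R(\Xi,\Gamma)=\inf_{\text{EPLDP mechanisms}}\ \sup_{\mathcal S(\Xi,\Gamma)}\mathrm{AMSE}.$$
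We write $\mathcal R^\circ$ for the same infimum over snapshot mechanisms.

## IV. Personalized Local Batching

### A. Batch Frequency Oracle and Reporting Error

Let $\kappa(x)=(e^x-1)^2/(d(e^x+1))$. For each group, set
$$\epsilon_r'=\min\{\epsilon_r,\ln(d+1)\},\quad c_r=\lfloor\epsilon_r/\epsilon'_r\rfloor,\quad\tau_r=\lceil w_r/c_r\rceil,\quad\kappa_r=\kappa(\epsilon_r').$$
A user will record one value every $\tau_r$ slots and protect it with budget $\epsilon'_r$. Always $\kappa_r\le1$, and $\kappa_r\ge1/2$ if $\epsilon_r\ge\ln(d+1)$.

The *batch oracle* with budget $\epsilon'$ takes $m$ records. Put $u=e^{\epsilon'}-1$, $\beta=u/(2u+2)$ and $q=1/(u+2)$.

1. Keep each record independently with probability $\beta$, and count the kept values.
2. Add to each count an independent variable with mass $(1-q)q^k$ at $k\ge0$. Call the resulting vector $X$.
3. Report $\widehat X=\big(X-\frac1{u+1}\mathbf 1\big)/(\beta m)$.

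**Lemma IV.1.** Changing one record changes the probability of any report by a factor of at most $e^{\epsilon'}$. The report is unbiased for the empirical histogram of the batch, with mean squared error at most $2+5/(\kappa(\epsilon')m^2)$.

*Proof.* See Appendix A. ∎

The resulting variance of one user over a horizon of $h$ slots has order
$$v_r(h)=\max\Big\{1,\ \frac1{\kappa_r}\min\Big(\frac{\tau_r}h,\frac{\tau_r^2}{h^2}\Big)\Big\}.$$
Without batching it has order $v_r^\circ(h)=\max\{1,\tau_r/(\kappa_rh)\}$. Both are nonincreasing in $h$ and equal $1$ from $H=\max_r\lceil\tau_r/\kappa_r\rceil$ on.

### B. Horizon Selection

For $\lambda\ge0$, let $h(\lambda)=\max\{h\in[H]:\Gamma(h-1)^2\le\lambda\}$.

**Definition 4 (Blind set).** A set $S\subseteq U$ is *$\lambda$-blind* if
$$\lambda\sum_{i\in S}\frac1{v_i(h(\lambda))}\le1 .$$
Let $N(\lambda)$ be the largest size of a $\lambda$-blind set, and let $\lambda^*=\sup\{\lambda:N(\lambda)=n\}$.

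Blindness passes to subsets and to smaller $\lambda$. Hence $N$ is nonincreasing, and it can be computed by sorting. Since $v_i\ge1$, we have $N(1/n)=n$ and $\lambda^*\ge1/n$. Define
$$R_a=\min\{\lambda^*,a\}+\frac1{n^2}\int_0^{\min\{\Xi^2,a\}}N(\lambda)^2\,d\lambda,\qquad R=R_2.\tag3$$
Define $R^\circ_a$ and $R^\circ$ in the same way from $v^\circ$.

A *configuration* consists of a pooling horizon $h_{\rm pool}\in[H]$, a set $B$ of groups that borrow the pooled estimate, and horizons $h_r\in[H]$ for $r\notin B$.

**Algorithm 1: Horizon Selection**

1. Let $k^*\ge0$ be the least integer with $2^{-k^*}\Xi^2\le1/n$. Put $\lambda_k=2^{k-k^*}\Xi^2$ for $0\le k\le k^*$.
2. Say that group $r$ *passes* level $k$ if $v_r(h(\lambda_k))<\lambda_k\,(N(\lambda_k)+1)$.
3. If group $r$ first passes at level $k_r$, set $h_r=h(\lambda_{k_r})$. If it passes no level, put it in $B$.
4. Set $h_{\rm pool}=h(2\lambda^*)$.

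### C. The PLB Mechanism

For a group $r$ and a horizon $h$, put
$$m=\max\{1,\lfloor h/\tau_r\rfloor\},\qquad\ell=m\tau_r,\qquad A_{r,h}=\frac1{hm}\sum_{a=0}^{h-1}\sum_{j=0}^{m-1}L^{a+j\tau_r}.$$
The filter $A_{r,h}$ is an average of lags of at most $2(h-1)$.

**Algorithm 2: PLB Stream Estimation**

1. Each user $i\in U_r$ takes the role *own* or *pool* by a fair coin. Her horizon $h$ is $h_r$ or $h_{\rm pool}$ accordingly. Own users of groups in $B$ stay silent.
2. She draws a uniform phase modulo $\ell$. At each slot $t\ge\ell$ with that phase, she applies the batch oracle with budget $\epsilon_r'$ to $x_{i,t},x_{i,t-\tau_r},\dots,x_{i,t-(m-1)\tau_r}$. She sends the result $\widehat X_{i,t}$.
3. For the role she took, the server sets $z_{i,t}^{\rm role}=\frac{2\ell}h\sum_s\widehat X_{i,s}$, summing over her reports in $(t-h,t]$. For the other role it sets $z^{\rm role}_{i,t}=0$.
4. Let $\pi_B=\sum_{r\in B}\pi_r$, and let the weights $\gamma_i\propto1/v_i(h_{\rm pool})$ sum to one. At slot $t$, the server publishes the projection onto the simplex of $\widetilde f_t$, where
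$$\widetilde f=\frac1n\sum_{r\notin B}\sum_{i\in U_r}(2\,\mathrm{Id}-A_{r,h_r})z^{\rm own}_i+\pi_B\sum_{i\in U}\gamma_iz_i^{\rm pool}.\tag4$$

The snapshot variant PLB$^\circ$ always takes $m=1$ and uses $v^\circ$ in place of $v$.

### D. Analysis

**Time Complexity Analysis.** The server adds up reports by group and role, and every filter is a composition of moving sums. A slot therefore costs $O(d)$ per report and $O(d)$ per group.

**Privacy Analysis.**

**Theorem IV.1.** PLB and PLB$^\circ$ satisfy $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP in every configuration.

*Proof.* Roles and phases do not depend on the data. A window contains at most $\lceil w_r/\tau_r\rceil\le c_r$ records, and each record enters one report. By Lemma IV.1, the privacy loss is at most $c_r\epsilon_r'\le\epsilon_r$. ∎

**Utility Analysis.**

**Theorem IV.2.** With the configuration of Algorithm 1, PLB has $\mathrm{AMSE}\le CR$ on every stream in $\mathcal S(\Xi,\Gamma)$. If the stream is slotwise in the class, then for every $t\ge4H$,
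$$\mathbb E\|\widehat f_t-f_t\|^2\le C\min\{K,\log_2(2n)\}\,R .$$
The same statements hold for PLB$^\circ$ with $R^\circ$.

*Proof.* See Appendix B. ∎

## V. Enhanced Approach

### A. The PLB$^+$ Mechanism

Algorithm 1 needs $\Xi$ and $\Gamma$. PLB$^+$ instead learns a configuration from private probes. It runs the batch oracle with the smaller budget $\epsilon_r''=\ln\big((1+e^{\epsilon'_r})/2\big)$ and keeps all other parameters.

**Algorithm 3: PLB$^+$ Stream Estimation**

Stage $j=1,2,\dots$ consists of $j$ epochs, each of $j+\max_rw_r$ slots. Each stage starts a fresh copy of Exp3 [16], whose arms are the configurations. Each epoch proceeds as follows.

1. Exp3 picks a configuration, and PLB is restarted with it and with fresh coins.
2. The server draws a uniform user $i$ and a uniform slot $t$ among the last $j$ slots of the epoch.
3. User $i$ reports $x_{i,t}$ by $d$-ary randomized response with budget $\epsilon_i'-\epsilon_i''$. Let $\xi$ be the debiased report.
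4. Exp3 receives the loss $\|\widehat f_t\|^2-2\langle\widehat f_t,\xi\rangle$, mapped into $[0,1]$ by a fixed increasing affine function.

### B. Analysis

**Theorem V.1.** PLB$^+$ satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP. Simultaneously for all $(\Xi,\Gamma)$, it has $\mathrm{AMSE}\le CR$ on every stream in $\mathcal S(\Xi,\Gamma)$.

*Proof.* See Appendix C. ∎

## VI. Optimality

**Theorem VI.1.** Consider any $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP mechanism.

1. Some stream that is slotwise in $\mathcal S(\Xi,\Gamma)$ has $\mathrm{AMSE}\ge c_0R_{1/d}$.
2. Let $\eta=\max_rn_r^{-1/2}$. Suppose that $\Gamma(1)\ge4\eta$, and that $\Xi\ge4\eta$ or $K=1$. Then some fixed data stream in $\mathcal S(\Xi,\Gamma)$ has $\mathrm{AMSE}\ge c_0R_{1/d}-2/n$.

For snapshot mechanisms, both statements hold with $R^\circ_{1/d}$.

*Proof.* See Appendix D. ∎

Together with the upper bounds, this gives the main result.

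**Theorem VI.2 (Minimax rate).** For all group sizes, windows, budgets, $\Xi$ and $\Gamma$,
$$\frac{c_0}{2d}\,R\ \le\ c_0R_{1/d}\ \le\ \mathcal R(\Xi,\Gamma)\ \le\ CR .$$
Moreover, $\mathcal R(\Xi,\Gamma)\asymp R$ with absolute constants under either of these conditions:

- $\max\{\lambda^*,\Xi^2\}\le1/d$;
- $n_r\ge d\tau_r/\kappa_r$ for every $r$.

The same statements hold for $\mathcal R^\circ$, with all quantities computed from $v^\circ$.

*Proof.* See Appendix D. ∎

## VII. Comparison with Population Division

### A. Comparison with the Earlier Bound

Let $W=\sum_r\pi_r^2\tau_r/(\kappa_rn_r)$.

**Theorem VII.1.** For all $\Xi$ and $\Gamma$, we have $R\le7W$. If the recycling periods selected in [1] are all at least two slots, then
$$W\le5\sum_r\pi_r^2\overline V_{\mathrm{dis},r},\qquad\text{and hence}\qquad R\le4D^2/d .$$
In addition, PLB with $B=\emptyset$ and all $h_r=1$ has $\mathbb E\|\widehat f_t-f_t\|^2\le28W$ on every stream and at every slot $t\ge4H$.

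*Proof.* See Appendix E. ∎

Thus both the time-averaged and the per-slot guarantee improve from at least $\Xi^2+D$ to $O(D^2/d)$. For fixed requirements and proportions, this replaces order $\Xi^2+n^{-1/2}$ by order $n^{-1}$.

### B. Closed Forms and a Separation

**Theorem VII.2.** Suppose all users have window $w$ and are listed so that $\epsilon_1\le\dots\le\epsilon_n\le\ln(d+1)$. Let $\Gamma(k)=\delta k$ with $\delta>0$, and put $\sigma_i=w/\kappa_i$.

1. The rate is
$$R\asymp\min\{\lambda^*,2\}+\frac1{n^2}\sum_{i=1}^n\min\Big\{i\,\Xi^2,\ \sigma_i,\ (i\delta^2\sigma_i^2)^{1/3},\ \delta\sqrt{iw\sigma_i}\Big\}.$$
2. If $K=1$ and $s=w/(\kappa_1 n)$, then
$$\lambda^*\asymp\frac1n+\min\big\{s,\ (\delta s)^{2/3},\ \delta\sqrt{ws}\big\}.$$

For snapshot mechanisms, the same formulas hold with the square-root entries deleted.

*Proof.* See Appendix E. ∎

The four entries in part 1 correspond to borrowing, using current reports, averaging at the server, and batching at the client.

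**Corollary VII.3.** Let $K=1$, $\epsilon\le1$, $\kappa=\kappa(\epsilon)$ and $n\ge d\kappa^{-1/3}$. Put $\delta=\sqrt\kappa/(w\sqrt n)$ and $\Gamma(k)=4/\sqrt n+\delta k$ for $k\ge1$. On $\mathcal S(0,\Gamma)$, PLB has error $O(1/n)$, while every snapshot mechanism has worst-case error $\Omega\big((d/\epsilon^2)^{1/3}/n\big)$. Once $d/\epsilon^2$ exceeds an absolute constant, the separation also holds on fixed data.

*Proof.* See Appendix E. ∎

In particular, no sharper analysis or post-processing of PLPD$^+$ or PLPA$^+$ can reach the optimal rate on every class.

## VIII. Conclusion

The long-run error of personalized $w$-event LDP is governed by the blind-set profile in (3). Batching with trend correction attains this rate, and population division in general does not.

Some questions remain. Outside the two conditions of Theorem VI.2, the bounds may differ by a factor of order $d$. The fixed-data lower bound needs shift, staleness and error above the level of sampling fluctuations. The guarantee for PLB$^+$ is asymptotic in time, and its number of arms is exponential in $K$. We have not optimized constants or run experiments.

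## Appendix

### A. Batch Frequency Oracle

*Proof of Lemma IV.1.* Fix all records but one, and let $Q$ be the law of $X$ without that record. Let $e_a$ be the $a$-th unit vector. Then $Q(y-e_a)\le Q(y)/q$ for all $y$ and $a$, because this holds for the geometric noise and is preserved by convolution.

If the remaining record is $a$, the probability of $y$ is
$$(1-\beta)Q(y)+\beta Q(y-e_a)\in\big[(1-\beta)Q(y),\ (1-\beta+\beta/q)Q(y)\big].$$
The endpoints do not depend on $a$, and their ratio is $1+\beta/((1-\beta)q)=1+u=e^{\epsilon'}$.

Each geometric variable has mean $1/(u+1)$ and variance $(u+2)/(u+1)^2$. So $\widehat X$ is unbiased, with mean squared error
$$\frac{u+2}{um}+\frac{4d(u+2)}{u^2m^2}\le1+\frac2{um}+\frac4{\kappa(\epsilon')m^2}.$$
Finally, $2/(um)\le1+1/(um)^2$ and $1/u^2\le1/\kappa(\epsilon')$. ∎

**Lemma A.1.** Let $i\in U_r$, and let $z_i$ be her sequence for a non-silent role with horizon $h$. For $t\ge2H$,
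$$\mathbb Ez_{i,t}=(A_{r,h}p_i)_t,\qquad\mathbb E\|z_{i,t}\|^2\le28v_r(h).$$
For PLB$^\circ$ the same holds with $v_r^\circ$.

*Proof.* The role has probability $1/2$. Since $h,\ell\le H$, given the role each slot of $(t-h,t]$ is a report slot with probability $1/\ell$. This gives the mean.

Given the role, the number $M$ of reports in $(t-h,t]$ has mean $h/\ell$ and is at most $1+h/\ell$. Given also the phase and the data, the reports are independent. Their means have norm at most one, and their variances are at most $\nu=2+5/(\kappa_rm^2)$. Hence
$$\mathbb E\|z_{i,t}\|^2\le\frac12\Big(\frac{2\ell}h\Big)^2\mathbb E[M^2+M\nu]\le2+\frac\ell h\Big(6+\frac{10}{\kappa_rm^2}\Big).$$
If $m=1$, this is at most $18v_r^\circ(h)$. That covers PLB$^\circ$, and also PLB for $h\le\tau_r$, where $v_r=v_r^\circ$. For PLB with $h>\tau_r$, we have $\ell\le h$ and $m\ge h/(2\tau_r)$. The bound is then at most $8+20\tau_r^2/(\kappa_rh^2)\le28v_r(h)$. ∎

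### B. Utility Analysis of PLB

Write $\Phi=n^{-2}\int_0^{\Xi^2}N(\lambda)^2d\lambda$. The arguments below apply unchanged to PLB$^\circ$.

**Lemma B.1.** Algorithm 1 guarantees
$$\sum_{r\notin B}\frac{n_rv_r(h_r)}{n^2}\le8\Phi,\qquad\sum_{r,s\notin B}\pi_r\pi_s\min\{\lambda_{k_r},\lambda_{k_s}\}\le4\Phi,\qquad\pi_B^2\Xi^2\le\Phi .$$

*Proof.* At most $N(\lambda_k)$ users fail level $k$, since $N(\lambda_k)+1$ failing users would form a $\lambda_k$-blind set. So at most $M_k:=N(\lambda_k/2)$ users fail all levels below $k$. This also holds for $k=0$, where $M_0=n$. Since $N\ge M_k$ on the disjoint intervals $(\lambda_k/4,\lambda_k/2]$,
$$\sum_k\lambda_kM_k^2\le4n^2\Phi.\tag5$$

At most $M_k$ users first pass at level $k$. If there is such a user, then $M_k\ge1$ and her value $v_r(h_r)$ is below $\lambda_k(M_k+1)\le2\lambda_kM_k$. With (5), this gives the first claim.

At most $M_k^2$ ordered pairs of users have smaller level equal to $k$, which gives the second claim. The third follows from $n\pi_B\le N(\Xi^2)$ and the monotonicity of $N$. ∎

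**Lemma B.2.** Let $G_r=\mathrm{Id}-A_{r,h_r}$. On $\mathcal S(\Xi,\Gamma)$,
$$\Big\|\sum_{r\notin B}\pi_rG_r^2f^{(r)}\Big\|_{\rm av}^2\le64\Phi .$$

*Proof.* Let $G_r^*$ be $G_r$ with $L^{-1}$ in place of $L$. All these filters commute. On bounded sequences, $L$ preserves $\|\cdot\|_{\rm av}$, so each $G_s$ has norm at most $2$.

Since $\Gamma(2(h_r-1))\le2\Gamma(h_r-1)\le2\sqrt{\lambda_{k_r}}$, for *every* group $s$ we have
$$\|G_rf^{(s)}\|_{\rm av}\le2\sqrt{\lambda_{k_r}},\qquad\|G_r^*f^{(s)}\|_{\rm av}\le2\sqrt{\lambda_{k_r}}.$$
Put $\langle a,a'\rangle_T=T^{-1}\sum_{t=1}^T\langle a_t,a'_t\rangle$. Shifting the summation index gives
$$\langle G_r^2f^{(r)},G_s^2f^{(s)}\rangle_T=\langle G_rf^{(r)},G_s^2G_r^*f^{(s)}\rangle_T+O(H/T).$$
By Cauchy–Schwarz, the upper limit is at most $2\sqrt{\lambda_{k_r}}\cdot4\cdot2\sqrt{\lambda_{k_r}}=16\lambda_{k_r}$. By symmetry it is at most $16\min\{\lambda_{k_r},\lambda_{k_s}\}$. Sum over $r,s$ with weights $\pi_r\pi_s$ and apply Lemma B.1. ∎

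*Proof of Theorem IV.2.* Projection does not increase the error and keeps the squared error at most $2$. It therefore suffices to bound the error of $\widetilde f_t$ for $t\ge4H$.

*Step 1 (variance).* The users' sequences are independent. The absolute coefficients of $2\,\mathrm{Id}-A_{r,h_r}$ sum to at most $3$. By Lemmas A.1 and B.1, the first sum in (4) has variance at most $9\cdot28\cdot8\,\Phi=2016\Phi$.

The second sum has variance at most $28/\sum_iv_i(h_{\rm pool})^{-1}$. This is at most $56\lambda^*$, because $U$ is not $2\lambda^*$-blind.

*Step 2 (bias).* Let $\bar\gamma_s=\sum_{i\in U_s}\gamma_i$. Since $(2\,\mathrm{Id}-A)A=\mathrm{Id}-(\mathrm{Id}-A)^2$,
$$\mathbb E\widetilde f-f=-\sum_{r\notin B}\pi_rG_r^2f^{(r)}+\pi_B\sum_s\bar\gamma_s(A_{s,h_{\rm pool}}-\mathrm{Id})f^{(s)}+\sum_{r\in B}\sum_s\pi_r\bar\gamma_s\big(f^{(s)}-f^{(r)}\big).$$
The three terms have seminorm at most $8\sqrt\Phi$, $2\sqrt{2\lambda^*}$ and $\pi_B\Xi\le\sqrt\Phi$. With Step 1, the triangle inequality gives
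$$\|\widetilde f-f\|_{\rm av}\le54\sqrt\Phi+11\sqrt{\lambda^*}.$$
This proves the first claim.

*Step 3 (single slots).* For a slotwise stream, every bound above holds at each slot, except Lemma B.2. In its place use $\|(G_r^2f^{(r)})_t\|\le4\sqrt{\lambda_{k_r}}$. The first bias term is then at most $4\sum_k\sqrt{\lambda_k}M_k/n$, summed over the occupied levels. By Cauchy–Schwarz and (5), its square is at most $64\min\{K,k^*+1\}\Phi$. Finally, $k^*\le\lceil\log_2(2n)\rceil$. ∎

### C. Analysis of PLB$^+$

*Proof of Theorem V.1.*

*Privacy.* In each epoch, a user's first record has local time at least $\tau_r$. So her records are at least $\tau_r$ slots apart, also across epochs. Probes are more than $w_r$ slots apart. Write the transcript density as a product of conditional message densities. Changing one window changes its logarithm by at most $c_r\epsilon''_r+(\epsilon'_r-\epsilon_r'')\le\epsilon_r$.

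*Utility.* Passing from $\epsilon_r'$ to $\epsilon''_r$ halves $u$, so $\kappa(\epsilon_r'')\ge\kappa_r/4$. The second moment in Lemma A.1 thus grows by a factor of at most $4$. Let $\widehat f^{\,0}$ be the output of PLB with this budget, with the configuration of Algorithm 1, and without restarts. By Appendix B, $\|\widehat f^{\,0}-f\|^2_{\rm av}\le CR$.

We use Corollary 3.2 of [16]. With $M$ arms, $j$ rounds and any fixed table of losses in $[0,1]$, suitably tuned Exp3 has expected regret at most $2.63\sqrt{jM\ln M}$. Here $M\le(H+1)^{K+1}$. In the rest of this proof, $O(\cdot)$ hides only dependence on the public parameters.

Condition on the data, and let $F_t$ be the empirical population histogram. Draw in advance the coins of every pair of epoch and configuration. This fixes a bounded loss table, so the regret bound applies.

The configuration chosen in an epoch is independent of that epoch's coins. Its expected loss, before rescaling, is therefore the average of $\mathbb E\|\widehat f_t-F_t\|^2-\|F_t\|^2$ over the last $j$ slots. The subtracted term does not depend on the configuration. Also, from local time $4H$ on, a restarted run has the same output law at each slot as a run without restarts.

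Hence the expected total of $\|\widehat f_t-F_t\|^2$ in stage $j$ exceeds that of $\widehat f^{\,0}$ by $O(j^{3/2})$. By time $T$, only $O(T^{1/3})$ stages have begun, and the unfinished one has $O(T^{2/3})$ slots. So
$$\frac1T\sum_{t\le T}\mathbb E\|\widehat f_t-F_t\|^2\le\frac1T\sum_{t\le T}\mathbb E\|\widehat f^{\,0}_t-F_t\|^2+O(T^{-1/6}),$$
uniformly in the data. Average over the data and let $T\to\infty$. Since $\|F-f\|_{\rm av}^2\le1/n\le R$, the triangle inequality completes the proof. ∎

### D. Lower Bounds

**Lemma D.1.** Fix a group and drop its index. Let $P=\bigotimes_jP_j$ be a finite product of finitely supported laws, whose atoms all have mass at least $1/(2d)$. Let $Q$ have a positive density with respect to $P$, whose maximum is at most $e^\epsilon$ times its minimum. Then the marginals of $Q$ satisfy
$$\sum_j\chi^2(Q_j\|P_j)\le22\,c\kappa d .$$

*Proof.* The density lies in $[e^{-\epsilon},e^\epsilon]$. Since $P$ is a product and $\mathrm{KL}\le\chi^2$,
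$$\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)\le\min\{\epsilon,(e^\epsilon-1)^2\}.$$
The function $g(x)=(x-1)^2/(x\ln x-x+1)$ is increasing, because
$$\frac1{g(x)}=\int_0^1\frac{1-s}{1+s(x-1)}\,ds .$$
Each marginal density is at most $\min\{e^\epsilon,2d\}$. Thus $\chi^2(Q_j\|P_j)\le g(\Lambda)\,\mathrm{KL}(Q_j\|P_j)$ for any $\Lambda\ge\min\{e^\epsilon,2d\}$.

For $x\ge e$ we have $x\ln x-x+1\ge(x\ln x)/e$, by comparing values at $e$ and derivatives. So $g(x)\le ex/\ln x$ there. Now consider three cases.

- If $\epsilon\le1$, take $\Lambda=e$, where $g(e)<3$. The sum is at most $3(e^\epsilon-1)^2\le12\kappa d$.
- If $1<\epsilon\le\ln(d+1)$, take $\Lambda=e^\epsilon$. The sum is at most $e^{1+\epsilon}\le10\kappa d$.
- If $\epsilon>\ln(d+1)$, take $\Lambda=2d$. The sum is at most $2ed\epsilon/\ln(2d)\le4ecd\le22c\kappa d$. ∎

**Lemma D.2.** Let $S_1,S_2,\dots$ be finitely many disjoint sets of users. Suppose $S_j$ is $\mu_j$-blind, with $0<\mu_j\le1/d$ and $h_j:=h(\mu_j)<H$. Suppose also that either all $\mu_j\le\Xi^2$, or the family consists of $U$ alone.

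Then there is a prior on streams that are slotwise in $\mathcal S(\Xi/2,\Gamma/2)$ with the following property. For every EPLDP mechanism and every common multiple $T$ of all $h_j$ and $w_r$,
$$\frac1T\sum_{t\le T}\mathbb E\|\widehat f_t-f_t\|^2\ge2^{-15}\sum_j\mu_j\frac{|S_j|^2}{n^2}.$$
For snapshot mechanisms, the same holds with blindness defined by $v^\circ$.

*Proof.*

*Step 1 (the prior).* Let $b=\lfloor d/2\rfloor$, so that $d\le3b$. Let $p_0$ be uniform on $[2b]$, and put $\alpha_j^2=b\mu_j/32\le1/64$. For $\theta\in[-1,1]^b$ and $a\in[b]$, define
$$p_{j,\theta}(2a-1)=\frac{1+\alpha_j\theta_a}{2b},\qquad p_{j,\theta}(2a)=\frac{1-\alpha_j\theta_a}{2b}.$$
All atoms have mass at least $7/(16b)\ge1/(2d)$, and $\|p_{j,\theta}-p_0\|\le\sqrt{\mu_j}/8$.

For each $j$, cut time into *blocks* of $h_j$ slots. Give each block its own vector $\theta$. All coordinates are independent, with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density vanishes at $\pm1$ and has Fisher information $10$. Let $\Theta$ collect all these vectors. If $t$ is the $s$-th slot of its block, put $\varphi_j(t)=\min\{s,h_j+1-s\}/h_j$. The block average of $\varphi_j^2$ is at least $1/16$.

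For a user $i\in S_j$, also cut time into *windows* of $w_i$ slots, and define her *cells* as follows.

- If $v_i(h_j)\le2$, the cells are the blocks.
- Otherwise, the cells are the nonempty intersections of a block and a window.

For each cell she draws an independent value $Z\sim p_{j,\theta}$, using the vector of its block. Independently at each slot $t$ of the cell, she sets $x_{i,t}=Z$ with probability $\varphi_j(t)$, and otherwise draws $x_{i,t}$ from $p_0$. Users outside all $S_j$ draw every value independently from $p_0$.

*Step 2 (class membership).* For $i\in S_j$ we have $p_{i,t}=p_0+\varphi_j(t)(p_{j,\theta}-p_0)$. So the shift is at most $\max_j\sqrt{\mu_j}/4$, and it is zero if the family is $\{U\}$.

Within a block, $\varphi_j$ changes by at most $1/h_j$ per slot, and it equals $1/h_j$ at both ends. Hence
$$\|p_{i,t}-p_{i,t-k}\|\le\tfrac14\sqrt{\mu_j}\min\{1,k/h_j\}.$$
Since $h_j<H$, we have $\sqrt{\mu_j}<\Gamma(h_j)$. Monotonicity and subadditivity give $\Gamma(h_j)\min\{1,k/h_j\}\le2\Gamma(k)$. So the staleness of each user, and hence of each group, is at most $\Gamma(k)/2$.

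*Step 3 (orthogonality of scores).* The score of a cell is $\nabla_\theta\ln p_{j,\theta}(Z)$. The score of the transcript $Y$ for a block's vector is the sum of $\mathbb E[\text{cell score}\mid Y,\Theta]$ over the cells in that block, of all users in $S_j$.

By (2), different users' cell values are independent given $(Y,\Theta)$. For coordinates $\zeta,\zeta'$ of cell scores of different users, this gives
$$\mathbb E\big[\mathbb E[\zeta\mid Y,\Theta]\,\mathbb E[\zeta'\mid Y,\Theta]\big]=\mathbb E[\zeta\zeta']=0.\tag6$$
So the Fisher information of $Y$ is a sum of user contributions. For a snapshot mechanism the likelihood factorizes over cells, and (6) holds for any two distinct cells.

*Step 4 (average information).* Fix $j$ and drop it from the notation. Let $J_{k,a}$ be the Fisher information of $Y$ for coordinate $a$ of block $k$, averaged over the prior. We show that the mean of $J_{k,a}$ over the $bT/h$ pairs $(k,a)$ is at most $15$.

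Consider a cell value. Let $\rho$ be the density, with respect to $p_\theta$, of its law given $(Y,\Theta)$, and let $\chi^2$ be the corresponding divergence. Coordinate $a$ of its conditional mean score is $\frac\alpha{2b}(\rho(2a-1)-\rho(2a))$. The squared norm of this vector is at most
$$\frac{\alpha^2}{2b^2}\sum_x(\rho(x)-1)^2\le\frac{\alpha^2}{2b^2}\cdot\frac{16b}7\chi^2=\frac{\mu\chi^2}{28}.\tag7$$

Suppose first that $v_i(h)\le2$. User $i$ has one cell per block, and $\chi^2\le2d$. She contributes at most $2d\mu/(28b)\le\mu/v_i(h)$ to the mean.

Now suppose $v_i(h)>2$. Then $c_i\le w_i$, since otherwise $\tau_i=1$ and $\kappa_i\ge1/2$, which would force $v_i(h)\le2$. Hence $c_i/w_i\le2/\tau_i$.

Changing all her cell values in one window changes her stream only in that window. By privacy and Bayes' rule, their joint law given $(Y,\Theta)$ satisfies the hypothesis of Lemma D.1. Summing over the $T/w_i$ windows, the divergences of all her cells total at most $22c_i\kappa_idT/w_i$.

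A block contains at most $h/w_i+2\le3\max\{1,h/\tau_i\}$ of her cells. By Cauchy–Schwarz and (7), her contribution to the mean is at most
$$\frac h{bT}\cdot3\max\Big\{1,\frac h{\tau_i}\Big\}\cdot\frac\mu{28}\cdot\frac{22c_i\kappa_idT}{w_i}\le15\mu\kappa_i\max\Big\{\frac h{\tau_i},\frac{h^2}{\tau_i^2}\Big\}=\frac{15\mu}{v_i(h)}.$$

For snapshot mechanisms, define the cells using $v^\circ$. By (6) the Cauchy–Schwarz factor is not needed, and the bound becomes $15\mu/v_i^\circ(h)$. In both settings, summing over the blind set proves the claim.

*Step 5 (van Trees).* Fix $t\le T$ and $a\in[b]$. Put $\psi=(f_t[2a-1]-f_t[2a])/\sqrt2$, and define $\widehat\psi$ likewise from $\widehat f_t$. Let $\vartheta_j$ be coordinate $a$ of the vector of the $j$-block containing $t$. Then
$$\psi=\sum_jg_j\vartheta_j,\qquad g_j^2=\frac{|S_j|^2}{n^2}\cdot\frac{\varphi_j(t)^2\mu_j}{64b}.$$

Let $V_j$ be the derivative in $\vartheta_j$ of the joint log-density of $Y$ and the block vectors up to time $T$. The likelihood is a polynomial in these vectors, so integration by parts gives $\mathbb E[(\widehat\psi-\psi)V_j]=g_j$.

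The prior scores are independent and centered. The transcript scores are centered given $\Theta$, and they are orthogonal across $j$ by (6), because the sets $S_j$ are disjoint. So the $V_j$ are orthogonal, and $\mathbb EV_j^2=10+J^{(j)}$, where $J^{(j)}$ is the information of $\vartheta_j$ from Step 4. Bessel's inequality yields
$$\mathbb E(\widehat\psi-\psi)^2\ge\sum_j\frac{g_j^2}{10+J^{(j)}}.$$

Sum over the $b$ orthonormal directions and average over $t$. The information is constant within a block, and $\varphi_j$ has the same shape in every block. Jensen's inequality and Step 4 give the claim, with constant $1/(64\cdot16\cdot25)\ge2^{-15}$. ∎

*Proof of Theorem VI.1.* We may assume that outputs lie in the simplex, so losses are bounded. By the reverse Fatou lemma, a Bayes bound for infinitely many $T$ is also a bound on the prior mean of the AMSE. We apply Lemma D.2 to two families.

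The first family is $\{U\}$, at level $\mu=\frac12\min\{\lambda^*,1/d\}$.

For the second, put $a=\min\{\Xi^2,1/d\}$ and assume $a>0$. For integers $0\le j\le\log_2n$, let
$$\mu_j=\tfrac12\sup\{\lambda\le a:N(\lambda)\ge2^j\}>0 .$$
There is a $\mu_j$-blind set of size $2^j$. Let $S_0$ be such a set for $j=0$. For $j\ge1$, let $S_j$ consist of $2^{j-1}$ members of such a set that were not chosen earlier. This is possible because the earlier sets contain $2^{j-1}$ users in total. Since $N^2\le4\sum_j4^j\mathbf 1\{N\ge2^j\}$,
$$\int_0^aN(\lambda)^2d\lambda\le8\sum_j4^j\mu_j\le32\sum_j\mu_j|S_j|^2 .$$

So one of the two families has $\sum_j\mu_j|S_j|^2/n^2\ge R_{1/d}/34$. Discard from it the sets with $h(\mu_j)=H$. These satisfy $\mu_j|S_j|\le1$, so together they contribute at most $1/n$. Lemma D.2 now gives Bayes error at least
$$2^{-15}\big(R_{1/d}/34-1/n\big).\tag8$$

Next, let every user keep one Bernoulli($\theta$) value forever, with $\theta$ uniform on $[0,1]$. These streams are slotwise in every class. Even from the raw data, the Bayes error for $\theta$ is $1/(6(n+2))\ge1/(18n)$. Together with (8), this proves part 1.

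For part 2, we may assume that (8) is positive, since otherwise the claim is trivial for small $c_0$. Draw the data from the prior behind (8), and let $F^{(r)}$ and $F$ be the empirical histograms. Given $\Theta$, we have $\mathbb E\|F_t^{(r)}-f_t^{(r)}\|^2\le1/n_r$. The data are also independent across consecutive periods whose length is a common multiple of the $h_j$.

By the strong law for bounded independent variables, almost every realization has $\|F^{(r)}-f^{(r)}\|_{\rm av}\le\eta$ for all $r$. Viewed as fixed data, it has shift at most $\Xi/2+2\eta$ (zero if $K=1$) and staleness at most $\Gamma(k)/2+2\eta$ for $k\ge1$. So it lies in $\mathcal S(\Xi,\Gamma)$. Finally,
$$\mathbb E\|\widehat f_t-F_t\|^2\ge\tfrac12\mathbb E\|\widehat f_t-f_t\|^2-1/n .$$
Part 2 follows from (8) and the reverse Fatou lemma. The snapshot case is identical. ∎

*Proof of Theorem VI.2.* The map $a\mapsto R_a$ is concave and vanishes at zero, so $R\le2dR_{1/d}$. Theorems IV.2 and VI.1 then give the displayed inequalities. Under the first condition, $R=R_{1/d}$.

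Under the second condition, $\sum_i1/v_i(h)\ge d$ for all $h$, so $\lambda^*\le1/d$. Let $\bar v=\max_rv_r(h(1/d))$. For $\lambda\ge1/d$ we have $N(\lambda)\le\bar v/\lambda$. A group attaining $\bar v$ has at least $d\bar v$ users, so $N(1/d)\ge\lfloor d\bar v\rfloor\ge d\bar v/2$. Therefore
$$\int_{1/d}^\infty N(\lambda)^2d\lambda\le d\bar v^2\le4\int_0^{1/d}N(\lambda)^2d\lambda,$$
and $R\le5R_{1/d}$. ∎

### E. Proofs for the Comparisons

*Proof of Theorem VII.1.* Sort the numbers $v_i(1)=\tau_i/\kappa_i$ as $a_1\ge\dots\ge a_n$, so that $\sum_ia_i=n^2W$. Let $\bar a_k$ be the geometric mean of the first $k$ of them.

If $N(\lambda)\ge k$, then $\lambda\sum_{i\le k}1/a_i\le1$, and so $\lambda\le\bar a_k/k$. This gives $\lambda^*\le W$. By Carleman's inequality $\sum_k\bar a_k\le e\sum_ka_k$, it also gives
$$\int_0^\infty N(\lambda)^2d\lambda\le\sum_k(2k-1)\frac{\bar a_k}k\le2e\,n^2W .$$
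Hence $R\le7W$. The per-slot claim follows from Lemma A.1, since $A_{r,1}=\mathrm{Id}$.

Now fix a group and drop its index, except in $n_r$. Let $z$ and $\tau^*\ge2$ be its sample size and recycling period in [1], and put $n'=\lfloor n_r/2\rfloor$. There $z\tau^*\le n'$, the per-report budget is $\epsilon^*=\epsilon/\lceil w/\tau^*\rceil$, and
$$\overline V_{\rm dis}=\frac{n'-z}{z(n'-1)}+\frac{(d-1)(2e^{\epsilon^*}+d-2)}{z(e^{\epsilon^*}-1)^2}\ge\frac{1+1/\kappa(\epsilon^*)}{2z}.$$
Thus $n_r\overline V_{\rm dis}\ge Q$, where $Q=\tau^*(1+1/\kappa(\epsilon^*))\ge2$. Also $\tau^*\ge w\epsilon^*/\epsilon$.

We claim that $w\epsilon'/(\epsilon\kappa(\epsilon'))\le2Q$. If $\epsilon^*\le\epsilon'$, this holds because $\kappa(x)/x=(e^x-1)\tanh(x/2)/(dx)$ is increasing. If $\epsilon^*>\epsilon'$, it holds because $\kappa(\epsilon')\ge1/2$.

If $\epsilon'=\epsilon$, the claim says $\tau/\kappa(\epsilon')\le2Q$. Otherwise $\kappa(\epsilon')\ge1/2$ and $\tau\le1+2w\epsilon'/\epsilon$, so $\tau/\kappa(\epsilon')\le2+4Q\le5Q$. This proves the bound on $W$. By (1), $R\le35D^2/(9d)\le4D^2/d$. ∎

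*Proof of Theorem VII.2.* Here $\tau_i=w$, so $v_i(h)$ is nonincreasing in $i$. The cap $H$ does not affect $v_i(h(\lambda))$, and $\lfloor\sqrt\lambda/\delta\rfloor+1\asymp\max\{1,\sqrt\lambda/\delta\}$. Hence
$$v_i(h(\lambda))\asymp\max\Big\{1,\ \min\Big(\sigma_i,\frac{\sigma_i\delta}{\sqrt\lambda},\frac{\sigma_iw\delta^2}\lambda\Big)\Big\}.$$
It follows that $\Psi_i:=\sup\{\lambda:i\lambda\le v_i(h(\lambda))\}$ satisfies
$$\Psi_i\asymp\frac1i+\min\Big\{\frac{\sigma_i}i,\ \Big(\frac{\delta\sigma_i}i\Big)^{2/3},\ \delta\sqrt{\frac{w\sigma_i}i}\Big\}.$$
For $K=1$ we have $\lambda^*=\Psi_n$, which is part 2.

The indices with $i\lambda\le v_i(h(\lambda))$ form an initial segment, of length $N'(\lambda)$ say. This segment is $\lambda$-blind, so $N'\le N$.

Conversely, suppose $N=N(\lambda)\ge1$ and put $i=\lceil N/2\rceil$. The first $N$ users form a blind set, and at least $i$ of them have $v\le v_i$. So $i\lambda\le v_i(h(\lambda))$, and $N\le2N'$. Therefore
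$$\int_0^{\Xi^2}N(\lambda)^2d\lambda\asymp\sum_ii\min\{\Xi^2,\Psi_i\}.$$
The terms $1/i$ contribute $O(1/n)$ to $R$, which $\min\{\lambda^*,2\}$ absorbs. This is part 1. For $v^\circ$, the entry $\sigma_iw\delta^2/\lambda$ is absent throughout. ∎

*Proof of Corollary VII.3.* At $\lambda=64/n$ we have $h(\lambda)\ge\min\{H,4w/\sqrt\kappa\}$, so $v(h(\lambda))=1$. Thus $U$ is not $\lambda$-blind, and $R\le64/n$.

The quantity $R^\circ_{1/d}$ is nondecreasing in $\Gamma$, and $\Gamma(k)\ge\delta k$. In the snapshot form of Theorem VII.2(2), we have $(\delta s)^{2/3}=\kappa^{-1/3}/n\le\min\{s,1/d\}$. Hence $R^\circ_{1/d}=\Omega(\kappa^{-1/3}/n)$, where $\kappa\asymp\epsilon^2/d$. Since $\Gamma(1)\ge4/\sqrt n$, both parts of Theorem VI.1 apply. ∎
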